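# How Many Parameters Can a Plug-in Goodness-of-Fit p-Value Afford? Sharp Limits for Half-Sample and Sampled Posterior p-Values in Poisson–Gamma Models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The sampled posterior p-value checks a model against replicates simulated from one posterior draw. The half-sample p-value uses instead the maximum likelihood estimate from a random half of the data. Gosselin found the two very close in one-parameter simulations, and left open whether the second is asymptotically uniform for general discrepancy functions.

**Methodology/Principal Findings:** We study $n$ observations of $k$ independent Poisson counts, whose rates are drawn independently from a gamma distribution with shape greater than 1. If $k/\sqrt n\to c$, the largest rejection probability of the half-sample p-value at nominal level $s$, over all discrepancy functions, tends to $\Phi(\Phi^{-1}(s)+c/\sqrt2)$. It is therefore asymptotically uniform for all discrepancy functions exactly when $k=o(\sqrt n)$. The sampled posterior p-value, with any fixed gamma prior, needs only $k=o(n)$. When each rate may follow either of two distinct gamma distributions of the same shape, no rule for choosing the plugged-in parameter goes beyond $k=o(n)$. We find the exact minimax level in that setting, and show that a sampled posterior p-value attains it.

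**Conclusions/Significance:** In these models, the sampled posterior p-value tolerates quadratically more parameters than the half-sample p-value, and no plug-in method improves on its range.

## Introduction

A simple internal goodness-of-fit (GOF) check selects one parameter value from the data, simulates replicates at that value, and ranks the observed discrepancy among the simulated ones. We call the result a *plug-in p-value*. Selecting the parameter by a posterior draw gives the sampled posterior p-value $p_{sp}$ [1–3]. Selecting it by maximum likelihood on a random half of the data gives the half-sample p-value $p_{hs}$ [4,5].

Gosselin [1] proved that $p_{sp}$ is exactly uniform for every discrepancy function when the *statistical prior*, used in the analysis, equals the *probabilistic prior*, which generates the parameters. He also sketched an asymptotic extension to unequal priors in fixed dimension. In his Poisson simulations, $p_{hs}$ did as well as $p_{sp}$. His main reason for preferring $p_{sp}$ was the lack of a corresponding theorem for $p_{hs}$. He also cautioned that his asymptotic result need not apply when there are few observations per parameter.

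This leaves two questions. Is the advantage of $p_{sp}$ over $p_{hs}$ real, or only a gap in the theory? And how many parameters can any plug-in p-value handle while remaining uniform for every discrepancy function? We answer both for $k$ parallel copies of Gosselin's Poisson–gamma model, each with $n$ observations. Our main results are as follows. The first two assume a common gamma probabilistic prior with shape greater than 1.

(i) $p_{hs}$ is asymptotically uniform for all discrepancy functions if and only if $k=o(\sqrt n)$. We find its exact worst-case level and a discrepancy function that attains it. For $p_{sp}$ with any fixed gamma prior, $k=o(n)$ suffices.

(ii) $p_{hs}$ is asymptotically uniform for all test statistics, meaning discrepancy functions that do not involve the parameter, if and only if $k=o(n)$.

(iii) If each rate may follow either of two distinct gamma priors of the same shape, every plug-in rule needs $k=o(n)$. When $k/n$ converges, $p_{sp}$ with a suitable mixture prior is asymptotically minimax among all plug-in rules, at every nominal level.

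We also show that the failure of $p_{hs}$ for $k/\sqrt n\to\infty$ extends to Bernoulli and known-variance normal data, and to two bootstrap schemes.

## Materials and Methods

### Review of published results

Plugging in the full-sample maximum likelihood estimate generally gives a non-uniform p-value [6,7]. Johnson [2,3] showed that a posterior draw restores uniformity for chi-squared and pivotal discrepancies. Later work on this approach includes [1,8,9]. For posterior predictive p-values, validity up to a factor 2 holds under the correct prior, including in Monte Carlo form [10].

The closest general bound is due to Bhaduri et al. [11], who build on [12]. They condition on several posterior draws, and with one draw their sampler is that of $p_{sp}$. Their Theorem 3.1 bounds the excess level using the divergence between two posteriors. The $p_{sp}$ part of our Theorem 1 is an upper bound in the same spirit and serves as a baseline. Our contribution is the lower bounds and exact limits.

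The classical theory of the half-sample method concerns empirical distribution function statistics in fixed dimension [4,5]. A similar device is used for residual autocorrelations in [13]. The condition $k^2/n\to0$ is familiar from normal approximation in growing dimension [14], and resampling is known to fail in high-dimensional regression [15]. We know of no earlier determination of the worst-case level of $p_{hs}$, nor of a published minimax theorem over plug-in rules in growing dimension.

We use three published results.

- **Poisson Poincaré inequality** [16]. If $N$ is Poisson with mean $\lambda$ and $Eg(N)^2<\infty$, then $\operatorname{Var}g(N)\le\lambda E[g(N+1)-g(N)]^2$.
- **Hoeffding's inequality** [17]. The mean of $m$ draws without replacement from a population in $[-1,1]$ deviates from its expectation by at least $u$ with probability at most $2e^{-mu^2/2}$.
- **Hall's theorem** [18, Theorem 1]. Let $\zeta_1,\dots,\zeta_k$ be i.i.d. Let $h$ be a symmetric kernel, possibly varying with $k$, with $E[h(\zeta_1,\zeta_2)\mid\zeta_1]=0$. Put $\Gamma(u,v)=Eh(\zeta_1,u)h(\zeta_1,v)$. If $(E\Gamma^2+k^{-1}Eh^4)/(Eh^2)^2\to0$, with all kernels evaluated at $(\zeta_1,\zeta_2)$, then $\sum_{j<l}h(\zeta_j,\zeta_l)/(k^2Eh^2/2)^{1/2}\Rightarrow N(0,1)$.

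We also borrow several techniques. Lemma 2 follows an idea in [19]. Lemma 3 uses the spectrum of the noise operator on random signs [20]. Identifying a likelihood ratio by matching its second moment is as in [21]. The hidden labels in Theorem 4 resemble those in fingerprinting lower bounds [22].

### Mathematical setting

The data are an $n\times k$ table $x=(x_{ij})$, for example counts of $k$ species at $n$ sites. Under $P_\theta$ the entries are independent and $x_{ij}$ is Poisson with mean $\theta_j$. We write $x_j$ for column $j$, $T_j$ for its total, and $t_j=T_j/n$. Theorems 1–3 assume:

**(A)** the $\theta_j$ are i.i.d. gamma with shape $a_0>1$ and rate $b_0>0$.

Limits are taken as $n\to\infty$ through even integers, with $k=k_n$. Constants $C$ depend only on fixed hyperparameters. Since $E[1/(T_1+1)\mid\theta]\le1/(n\theta_1)$, assumption (A) gives

$$E\frac{(1+T_1/n)^2}{T_1+1}\le\frac2n\left(E\theta_1^{-1}+E\theta_1\right)\le\frac Cn. \tag{1}$$

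**Rules.** A *plug-in rule* is any Markov kernel that produces $\tilde\theta\in[0,\infty)^k$ from $x$. It does not depend on the discrepancy function. We study three rules in particular.

- For $p_{sp}$, $\tilde\theta$ is a posterior draw.
- For $p_{hs}$, draw $\eta$ uniformly among the vectors in $\{-1,1\}^n$ with sum zero. Put $H_j=\sum_{i:\eta_i=1}x_{ij}$ and $\tilde\theta_j=2H_j/n$.
- For the *thinned* p-value $p_{th}$, draw $H_j\sim\mathrm{Binomial}(T_j,1/2)$ independently given $x$, and put $\tilde\theta_j=2H_j/n$. This uses data thinning [23].

**Worst-case level.** For a discrepancy function $d$, the p-value is defined as in [1]:

$$p=P_{\tilde\theta}[d(X,\tilde\theta)>d(x,\tilde\theta)]+\varepsilon P_{\tilde\theta}[d(X,\tilde\theta)=d(x,\tilde\theta)].$$

Here $X$ is the replicate and $\varepsilon$ is an independent uniform variable. For $s\in(0,1)$ define

$$W_n(s)=\sup_dP(p\le s),\qquad G_\mu(s)=\Phi(\Phi^{-1}(s)+\mu),\qquad G_\infty(s)=1,$$

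where $\Phi$ is the standard normal distribution function. The probability $P$ averages over the probabilistic prior, the data and the rule.

A constant $d$ shows that $W_n(s)\ge s$. Replacing $(d,\varepsilon)$ by $(-d,1-\varepsilon)$ replaces $p$ by $1-p$. Hence $p$ is asymptotically uniform for every sequence of discrepancy functions if and only if $W_n(s)\to s$ for all $s$.

Let $Q$ be the law of $(X,\tilde\theta)$. If $(x,\tilde\theta)$ had law $Q$, then $p$ would be exactly uniform. So, in terms of total variation distance,

$$|P(p\le s)-s|\le\mathrm{TV}(P,Q). \tag{2}$$

## Results

### Two preliminary lemmas

Throughout, $Z$ is standard normal and $\Lambda_\mu(u)=e^{\mu u-\mu^2/2}$.

**Lemma 1.** (a) Suppose that $\sup_u|P_{\tilde\theta}[d_n(X,\tilde\theta)\le u]-\Phi(u)|\to0$ in probability. Suppose also that $d_n(x,\tilde\theta)-\mu_n\Rightarrow Z$, with $\mu_n\to\mu\in[0,\infty]$. Then $P(p\le s)\to G_\mu(s)$.

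(b) Suppose that $P_n$ has a density $L_n$ with respect to $Q_n$, and that $L_n\Rightarrow\Lambda_\mu(Z)$ under $Q_n$, with $0\le\mu<\infty$. If $Q_n(B_n)\to s$, then $\limsup P_n(B_n)\le G_\mu(s)$.

**Proof.** In (a), $p=1-\Phi(d_n(x,\tilde\theta))+o_P(1)$. In (b), for any $\lambda>0$,

$$P_n(B_n)\le\lambda Q_n(B_n)+1-E_{Q_n}\min(L_n,\lambda)\to\lambda s+E(\Lambda_\mu(Z)-\lambda)_+.$$

The choice $\lambda=\Lambda_\mu(-\Phi^{-1}(s))$ makes the limit equal to $G_\mu(s)$. ∎

**Lemma 2.** Let $r$ be a probability mass function on the nonnegative integers, and let $f$ be the Poisson mass function with mean $\lambda\ge0$. Then

$$1-\sum_m\sqrt{r(m)f(m)}\le I(r,\lambda):=\sum_m\left(\sqrt{(m+1)r(m+1)}-\sqrt{\lambda r(m)}\right)^2.$$

**Proof.** For $\lambda>0$, apply the Poincaré inequality to $g=\sqrt{r/f}$ and use $\lambda f(m)=(m+1)f(m+1)$. This bounds $1-(\sum\sqrt{rf})^2$, which is at least the left side. For $\lambda=0$, use $1-r(0)\le\sum mr(m)$. ∎

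### $p_{sp}$ and $p_{th}$ are asymptotically uniform when $k=o(n)$

**Theorem 1.** Assume (A). Consider $p_{th}$, or $p_{sp}$ with i.i.d. gamma statistical priors of any fixed shape $a>0$ and rate $b>0$. Then $\mathrm{TV}(P,Q)\le C\sqrt{k/n}$. In particular, $|P(p\le s)-s|\le C\sqrt{k/n}$ for every $d$ and $s$.

**Proof.** The columns are i.i.d. under both $P$ and $Q$, so we drop the index $j$. Under both laws, a column given $(T,\tilde\theta)$ is multinomial with equal cell probabilities. Let $r$ be the law of $T$ given $\tilde\theta$ under $P$. By Lemma 2, the Hellinger affinity of $P$ and $Q$ for one column is at least $1-EI(r,n\tilde\theta)$. Affinities multiply over columns, and $\mathrm{TV}^2\le2(1-\text{affinity})$. It therefore suffices to prove $EI(r,n\tilde\theta)\le C/n$.

*Posterior draw.* Let $M_0$ and $M$ be the marginal mass functions of $T$ under the two priors. The posterior means are $\bar\theta_0(m)=(m+a_0)/(n+b_0)$ and $\bar\theta(m)=(m+a)/(n+b)$. By Bayes' formula, $r(m)$ is proportional to $(n\tilde\theta)^mM_0(m)/(m!\,M(m))$. Hence

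$$\frac{(m+1)r(m+1)}{r(m)}=n\tilde\theta\,\frac{\bar\theta_0(m)}{\bar\theta(m)}.$$

Using $E[\tilde\theta\mid T]=\bar\theta(T)$, we get

$$EI=nE\left(\sqrt{\bar\theta_0(T)}-\sqrt{\bar\theta(T)}\right)^2\le nE\frac{(\bar\theta_0(T)-\bar\theta(T))^2}{\bar\theta_0(T)}.$$

Since $|\bar\theta_0(T)-\bar\theta(T)|\le C(1+T/n)/n$, the bound follows from (1).

*Thinning.* Put $K=T-H$ and $\kappa=n/(2n+2b_0)$. Given $H$, the count $K$ is negative binomial. Thus $r(m)=0$ for $m<H$, while for $m\ge H$,

$$\frac{(m+1)r(m+1)}{r(m)}=u(m):=\frac{\kappa(m+1)(m+a_0)}{m-H+1}.$$

It follows that

$$EI=E[T2^{-T}]+E\left(\sqrt{u(T)}-\sqrt{2H}\right)^2,$$

where the first term comes from $m=H-1$. That term is at most $C/n$ by (1). For the second,

$$\left(\sqrt{u(T)}-\sqrt{2H}\right)^2\le\frac{(u(T)-2H)^2}{u(T)}=\frac{N^2}{\kappa(T+1)(T+a_0)(K+1)},$$

where $N=\kappa(T+1)(T+a_0)-2H(K+1)$. With $Y=H-K$ we have $4HK=T^2-Y^2$, so

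$$|N|\le Y^2/2+C(T+1)(1+T/n).$$

Binomial moments give $E[Y^8\mid T]\le105T^4$ and $E[(K+1)^{-2}\mid T]\le8/(T+1)^2$. By Cauchy–Schwarz, the second term has conditional expectation at most $C(1+T/n)^2/(T+1)$ given $T$. Now apply (1). The last assertion follows from (2). ∎

### $p_{hs}$ is asymptotically uniform for all discrepancy functions only when $k=o(\sqrt n)$

**Theorem 2.** Assume (A), and let $k/\sqrt n\to c\in[0,\infty]$. Then for $p_{hs}$ and every $s\in(0,1)$,

$$W_n(s)\to G_{c/\sqrt2}(s).$$

For $0<c<\infty$, the limit is attained by

$$D(x,\theta)=\frac{\sqrt2}{k\sqrt n}\sum_{j<l}y_jy_l\langle z_j,z_l\rangle,\qquad y_j=\frac{n\theta_j-T_j}{\sqrt{T_j}},\qquad z_j=\frac{x_j-t_j\mathbf 1}{\sqrt{t_j}},$$

with $y_j=0$ and $z_j=0$ when $T_j=0$.

When two columns happen to be positively correlated in the sample, their half-sample estimates tend to move in the same direction. Replicates have no such link, and $D$ adds up this effect over all pairs of columns.

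In this subsection and the next, $P$ is the law of $(x,H)$ under half-sampling and $P^\circ$ is its law under thinning. Put $L=dP/dP^\circ$ and $T=(T_1,\dots,T_k)$. The two laws have the same marginal for $x$ and the same marginal for $(T,H)$. Under $P^\circ$, $x$ and $H$ are independent given $T$.

Let $\eta,\eta^*$ be two independent half-samples, and put $\rho=\langle\eta,\eta^*\rangle/n$. Then $\rho$ is the mean of $n/2$ draws without replacement from a balanced population of signs. It is symmetric, and

$$E\rho^2=\frac1{n-1},\qquad\sqrt n\rho\Rightarrow Z,\qquad P(|\rho|\ge u)\le2e^{-nu^2/4}. \tag{3}$$

**Lemma 3.** (a) $E^\circ[L^2\mid T]=E_\rho\prod_j(1+\rho+\dots+\rho^{T_j})$.

(b) Under $P$, given $T$, the correlation between a function of $x$ and a function of $H$ is at most $(n-1)^{-1/2}$ in absolute value.

**Proof.** Condition on $T$. Generate column $j$ by placing $T_j$ balls independently and uniformly in the rows. Give a ball in row $i$ the signs $\xi=\eta_i$ and $\xi^*=\eta_i^*$. Given $(\eta,\eta^*)$, the pairs $(\xi,\xi^*)$ are i.i.d. pairs of symmetric signs with correlation $\rho$. For any set $B$ of balls,

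$$E\Big[\prod_{b\in B}\xi_b^*\ \Big|\ \xi,\eta,\eta^*\Big]=\rho^{|B|}\prod_{b\in B}\xi_b. \tag{4}$$

Let $H_j$ and $H_j^*$ count the positive signs of each kind in column $j$, and let $B_j$ be their binomial mass function. The elementary symmetric polynomials of degrees $0,\dots,T_j$ in the signs of that column form a basis of the functions of $H_j$. By (4), the transition matrix from $H_j$ to $H_j^*$ has eigenvalues $1,\rho,\dots,\rho^{T_j}$. Taking its trace gives

$$\sum_h\frac{P(H_j=H_j^*=h\mid\eta,\eta^*)}{B_j(h)}=\sum_{m=0}^{T_j}\rho^m.$$

Moreover,

$$L(x,h)=E_\eta\prod_j\frac{1\{H_j(x,\eta)=h_j\}}{B_j(h_j)}.$$

Squaring and integrating under $P^\circ$ proves (a), because the columns are independent given $(\eta,\eta^*)$.

For (b), expand a centered function $g(H)$ as $\sum_{m\ge1}g_m$, where $g_m$ is homogeneous and multilinear of degree $m$ in all the signs. By (4),

$$\operatorname{Var}E[g(H)\mid x]=Eg(H)g(H^*)=\sum_{m\ge1}E\rho^m\,Eg_m^2\le\frac{Eg^2}{n-1}.$$

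Cauchy–Schwarz completes the proof. ∎

**Lemma 4.** Let $k\to\infty$. For each $n$, let $V_1,\dots,V_k$ be i.i.d. centered vectors of dimension at most $2n$, with covariance $\Sigma$ and $E\langle V_1,u\rangle^4\le C|u|^4$ for all $u$. Let $A$ be symmetric with operator norm at most $C$. If $\operatorname{tr}((A\Sigma)^2)/n\to\tau^2>0$, then

$$\frac{\sqrt2}{k\sqrt n}\sum_{j<l}\langle V_j,AV_l\rangle\Rightarrow\tau Z.$$

**Proof.** Write each $V_j$ as a function of a uniform variable, and apply Hall's theorem to the kernel $\langle v,Av'\rangle$. The moment assumption bounds the norm of $\Sigma$. Therefore

$$Eh^2\sim n\tau^2,\qquad E\Gamma^2=\operatorname{tr}((A\Sigma)^4)\le Cn,\qquad Eh^4\le CE|V_1|^4\le Cn^2.$$

Hall's ratio is $O(1/n+1/k)$. ∎

**Proof of Theorem 2.** In Steps 1 and 2 we assume $k\to\infty$ and $k=o(n)$.

*Step 1: the replicated discrepancy.* Let $\Pi$ be the projection orthogonal to $\mathbf 1$. Under $P^\circ$, given $(T_j,H_j)$ with $T_j>0$,

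$$\langle z_j,u\rangle=\sqrt{n/T_j}\sum_b(\Pi u)_{\mathrm{row}(b)}.$$

The $T_j$ summands are independent and centered, with second moment $|\Pi u|^2/n$ and fourth moment at most $|u|^4/n$. So $z_j$ is conditionally centered with covariance $\Pi$, and

$$E^\circ[\langle z_j,u\rangle^4\mid T_j,H_j]\le(3+n/T_j)|u|^4.$$

Given $T_j>0$, we also have $Ey_j^2=1$ and $Ey_j^4\le3$. By (1), $y_jz_j$ satisfies the moment condition of Lemma 4.

Draw two tables $x,x^*$ independently from $P^\circ(\cdot\mid H)$. The vectors $V_j=(y_jz_j,y_j^*z_j^*)$ are i.i.d. and centered, with covariance $P(T_1>0)\operatorname{diag}(\Pi,\Pi)$. Apply Lemma 4 with $A=\operatorname{diag}(\alpha I,\alpha^*I)$ for each $(\alpha,\alpha^*)\ne0$. It shows that the two values of $D$ converge jointly to independent standard normal variables.

Consequently $P^\circ(D\le u\mid H)$ has mean tending to $\Phi(u)$ and second moment tending to $\Phi(u)^2$. It converges in probability to $\Phi(u)$, uniformly in $u$ by monotonicity. Theorem 1 says that $E\,\mathrm{TV}(P^\circ(\cdot\mid H),P_{\tilde\theta})\to0$. Since $H$ has the same law under $P$ and $P^\circ$, the first condition of Lemma 1(a) holds.

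*Step 2: the observed discrepancy.* Work under $P$ and condition on $\eta$, so that the columns are i.i.d. Let $\Pi'$ be the projection orthogonal to both $\mathbf 1$ and $\eta$. Then $z_j=y_j\eta/\sqrt n+\Pi'z_j$. With $V_j=y_j\Pi'z_j$,

$$D=\frac{\sqrt2}{k\sqrt n}\sum_{j<l}\langle V_j,V_l\rangle+\frac{\sqrt2}{k\sqrt n}\sum_{j<l}y_j^2y_l^2. \tag{5}$$

Given their signs, the balls are independent and uniform within their halves. The vector $\Pi'u$ sums to zero on each half; call its restrictions $u_+$ and $u_-$. Given $(T_j,H_j)$ with $T_j>0$, the variable $\langle\Pi'z_j,u\rangle$ is therefore centered. Its fourth moment is at most $(12+2n/T_j)|u|^4$, and its variance is

$$\frac2{T_j}\left(H_j|u_+|^2+(T_j-H_j)|u_-|^2\right).$$

Both $y_j^2$ and the conditional law of $H_j$ are invariant under $H_j\mapsto T_j-H_j$. Hence $V_j$ has covariance $P(T_1>0)\Pi'$. By Lemma 4, the first term of (5) converges in law to $Z$.

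Also $\sum y_j^2=k+O_P(\sqrt k)$ and $\sum y_j^4=O_P(k)$. The second term of (5) thus equals $k/\sqrt{2n}+O_P(\sqrt{k/n})$.

Lemma 1(a) now gives $P(p\le s)\to G_{c/\sqrt2}(s)$ for $0<c<\infty$. For $c=\infty$, apply the same argument to the first $\min(k,\lfloor n^{3/4}\rfloor)$ columns. This proves the lower bound, which is trivial for $c=0$.

*Step 3: no discrepancy function does worse.* Let $c<\infty$ and $\mu=c/\sqrt2$. The event $F=\{1\le T_j<n^2\text{ for all }j\}$ has probability at least $1-Ck/n$.

On $F$, each factor in Lemma 3(a) lies in $[0,n^2]$. If $|\rho|\le1/2$, the factor is also at most $1+\rho+2\rho^2$. By (3),

$$E^\circ[L^21_F]\le E\left[e^{k\rho+2k\rho^2}1\{|\rho|\le1/2\}\right]+2n^{2k}e^{-n/16}\to e^{\mu^2}. \tag{6}$$

The passage to the limit is justified because the integrand is at most $e^{2k|\rho|}$, which is bounded in $L^2$ by (3).

If $c=0$, then (6) gives $E^\circ(L1_F-1)^2\to0$. If $c>0$, put $g=\min(\Lambda_\mu,M)$. Steps 1 and 2 and (6) give

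$$\limsup E^\circ(L1_F-g(D))^2\le e^{\mu^2}-2Eg(Z+\mu)+Eg(Z)^2=E(\Lambda_\mu(Z)-g(Z))^2.$$

The right side tends to zero as $M\to\infty$. In both cases, $L\Rightarrow\Lambda_\mu(Z)$ under $P^\circ$.

For any sequence of discrepancy functions, $P^\circ(p\le s)\to s$ by Theorem 1. Lemma 1(b) then gives $\limsup P(p\le s)\le G_\mu(s)$. ∎

### For test statistics, $p_{hs}$ needs exactly $k=o(n)$

**Theorem 3.** Assume (A). For every $d$ that depends only on $x$, and every $s$,

$$|P(p_{hs}\le s)-s|\le C\,\frac{\sqrt k+\log n}{\sqrt n}.$$

If $k/n\not\to0$, there is a sequence of test statistics for which $p_{hs}$ is not asymptotically uniform.

**Proof.** Condition on $T$. Let $U$ be the randomized p-value of $d(x)$ under the law of $x$ given $T$, using the same $\varepsilon$. Then $U$ is uniform. Put $v(h)=P^\circ(p\le s\mid T,H=h)$ and $V=v(H)$.

For each fixed $h$, both $U$ and $p$ are nondecreasing in the lexicographic order of $(-d(x),\varepsilon)$. Thus $\{p\le s\}$ and $\{U\le v(h)\}$ are nested sets of pairs $(x,\varepsilon)$, and they have equal probability. There are finitely many values of $h$, so $\{p\le s\}=\{U\le V\}$ almost surely under both $P$ and $P^\circ$.

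Put $\delta=(n-1)^{-1/2}$. For disjoint sets $A_i$ and disjoint sets $B_i$, Lemma 3(b) and Cauchy–Schwarz give

$$\sum_i|(P-P^\circ)(U\in A_i,V\in B_i)|\le\delta\sum_i\sqrt{P(U\in A_i)P(V\in B_i)}\le\delta. \tag{7}$$

Split $\{U\le V\}$ according to the first dyadic level at which $U$ and $V$ lie in different intervals. Each of the first $m$ levels contributes a union of rectangles to which (7) applies. On the remainder, $U$ and $V$ share an interval of length $2^{-m}$. That event has probability $2^{-m}$ under $P^\circ$, and at most $2^{-m}+\delta$ under $P$ by (7). Hence

$$|(P-P^\circ)(p\le s)|\le(m+1)\delta+2^{-m}.$$

Take $m=\lceil\log_2n\rceil$, average over $T$, and apply Theorem 1.

For the converse, we may pass to a subsequence and discard columns so that $k/n\to c\in(0,\infty)$. The test statistic $-\sum_jT_j(T_j-1)$ has the same p-value as

$$d_n(x,\theta)=\frac{\sum_j\left[(n\theta_j)^2-T_j(T_j-1)\right]}{2\sqrt{kn^3E\theta_1^3}}.$$

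Under $P_\theta$, with $\lambda_j=n\theta_j$, the bracketed terms are independent and centered. They have variance $4\lambda_j^3+2\lambda_j^2$ and fourth moment $O(1+\lambda_j^6)$. Since $k^{-1}\sum\tilde\theta_j^3\to E\theta_1^3$ in probability and $k^{-1}\sum\tilde\theta_j^6=O_P(1)$, Lyapunov's theorem gives the first condition of Lemma 1(a).

At the observed data, the bracketed terms equal $T_j+2T_jY_j+Y_j^2$, where $Y_j=2H_j-T_j$. They are i.i.d., with mean $2nE\theta_1$, variance asymptotic to $4n^3E\theta_1^3$, and fourth moment $O(n^6)$. Lemma 1(a) applies with $\mu=\sqrt c\,E\theta_1/\sqrt{E\theta_1^3}>0$. ∎

### The failure beyond $\sqrt n$ extends to other models and to the bootstrap

**Proposition.** Replace the Poisson family by any family parametrized by its mean $\theta$, over an interval containing all possible observations, with fourth central moment at most $C(1+\theta^4)$. Let the $\theta_j$ be i.i.d., possibly constant, with finite fourth moment and $\nu=E\operatorname{Var}(x_{11}\mid\theta_1)>0$.

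Let $\tilde\theta_j=\sum_iw_ix_{ij}$, where $w$ is a random probability vector independent of the data. Suppose that $e=\sqrt n(w-\mathbf 1/n)$ satisfies $|e|\to1$ in probability. If $k/\sqrt n\to\infty$, then $p\to0$ in probability for

$$d(x,\theta)=\sum_{j<l}\langle V_j,V_l\rangle,\qquad V_j=\sqrt n(\theta_j-t_j)\,\Pi x_j.$$

This covers Poisson, Bernoulli and known-variance normal data. The weights may come from a half-sample, the ordinary bootstrap or the Bayesian bootstrap.

**Proof.** Condition on $w$, with $1/2\le|e|\le2$. Under $P_\theta$, for any unit vector $u$, both $\langle\Pi x_j,u\rangle$ and $\sqrt n(\theta_j-t_j)$ have fourth moment at most $C(1+\theta_j^4)$.

At the observed data, $V_j=\langle e,\Pi x_j\rangle\Pi x_j$. These vectors are i.i.d. with mean $\nu e$, and $E\langle V_j,u\rangle^2\le C$. So $d(x,\tilde\theta)$ has mean $M=\binom k2\nu^2|e|^2$ and variance at most $C(k^2n+k^3)$.

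At the replicate, the $V_j$ are again i.i.d. They are centered, because exchangeability gives $E_\theta[\Pi x_j\mid t_j]=0$. Jensen's inequality bounds $E\tilde\theta_j^4$, so $E\langle V_j,u\rangle^2\le C$ and $Ed(X,\tilde\theta)^2\le Ck^2n$. By Chebyshev's inequality,

$$Ep\le P(d(X,\tilde\theta)\ge M/2)+P(d(x,\tilde\theta)\le M/2)\le C\left(\frac n{k^2}+\frac1k\right)\to0.\qquad∎$$

### No plug-in rule goes beyond $k=o(n)$, and $p_{sp}$ is minimax

We return to Poisson data. A rule that knew the probabilistic prior could be exactly uniform [1], so a lower bound requires some uncertainty about that prior. Two candidates per column are enough.

Let $g_0,g_1$ be gamma densities with common shape $a>0$ and rates $b_0>b_1>0$. Put $\beta=b_0-b_1$. For unknown labels $\sigma\in\{0,1\}^k$, draw $\theta_j\sim g_{\sigma_j}$ independently, and write $W_{n,\sigma}$ for the resulting worst-case level. For $q\in(0,1)$ define

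$$g=(1-q)g_0+qg_1,\qquad w=\frac{qg_1}g,\qquad J_i=\beta^2\int_0^\infty\theta\,(i-w(\theta))^2g_i(\theta)\,d\theta.$$

As $q\to0$, $J_0$ tends to zero and $J_1$ has a positive limit. The reverse holds as $q\to1$. By continuity we can fix $q$ so that $J_0=J_1=:J$. Averaging the two integrals with weights $1-q$ and $q$ gives

$$J=\beta^2\int_0^\infty\theta\,w(\theta)(1-w(\theta))g(\theta)\,d\theta>0. \tag{8}$$

**Theorem 4.** In this setting, let $k/n\to c\in[0,\infty]$. For every $s\in(0,1)$,

$$\inf_{\text{plug-in rules}}\ \max_\sigma W_{n,\sigma}(s)\to G_{\sqrt{cJ}}(s).$$

The rules may use $g_0$ and $g_1$, but not $\sigma$. The limit is attained, for all $s$, by $p_{sp}$ with i.i.d. statistical priors $g$.

**Proof.** First let $0<c<\infty$, and put $\tau^2=cJ/\beta^2$ and $\mu=\beta\tau$.

*Step 1: estimates under $P_\theta$.* If the labels are i.i.d. Bernoulli($q$), the posterior probability that $\sigma_j=1$ is $w_n(t_j)$, where

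$$\operatorname{logit}w_n(t)=\operatorname{logit}q+a\log\frac{b_1(n+b_0)}{b_0(n+b_1)}+\beta_nt,\qquad\beta_n=n\log\frac{n+b_0}{n+b_1}.$$

Thus $\beta_n\to\beta$, and $w_n\to w$ locally uniformly. Put $v_n=w_n(1-w_n)$. Then $w_n'=\beta_nv_n$ and $v_n(t)\le Ce^{-t/C}$. The functions $\log v_n(t)$, $tv_n(t)$ and $t(i-w_n(t))^2$, for $i=0,1$, are Lipschitz on $[0,\infty)$ uniformly in $n$. Define

$$A=\sum_j(\sigma_j-w_n(\theta_j))(t_j-\theta_j),\qquad\nu_1(\theta)=\frac1n\sum_j\theta_j(\sigma_j-w_n(\theta_j))^2,$$

$$R=\sum_jv_n(\theta_j)(t_j-\theta_j)^2,\qquad\nu_2(\theta)=\frac1n\sum_j\theta_jv_n(\theta_j).$$

Under $P_\theta$, $A$ is centered with variance $\nu_1(\theta)$, and $R$ has mean $\nu_2(\theta)\le C$. Since $E_\theta(t_j-\theta_j)^4=3\theta_j^2/n^2+\theta_j/n^3$, we also have $\operatorname{Var}_\theta R\le C/n$.

Call a pair $(x,\theta)$ *regular* if

$$|t_j-\theta_j|\le n^{-1/8}(1+\theta_j)\ \text{ for all }j,\qquad|R-\nu_2(\theta)|\le n^{-1/4}.$$

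This definition does not involve $\sigma$. Markov's inequality gives

$$\sup_\theta P_\theta[(X,\theta)\text{ is not regular}]\le Cn^{-1/2}. \tag{9}$$

Along any sequence with $\max_j\theta_j\le n^{1/10}$ and $\nu_1(\theta)\to\tau^2$, Lyapunov's theorem and (9) give, under $P_\theta$,

$$A\Rightarrow\tau Z,\qquad R-\nu_2(\theta)=o_P(1),\qquad\max_j|t_j-\theta_j|=o_P(1). \tag{10}$$

*Step 2: the lower bound.* Fix any sequence of rules, and draw the labels i.i.d. Bernoulli($q$). It suffices to bound the rejection probability averaged over $\sigma$. On regular pairs use

$$d_\sigma(x,\theta)=\sum_j(\sigma_j-w_n(t_j))(t_j-\theta_j),$$

and on other pairs put $d_\sigma=+\infty$. Composing with the arctangent makes this real-valued without changing $p$. If $(x,\tilde\theta)$ is not regular, then $p\le Cn^{-1/2}\le s$ for large $n$, by (9).

Write $t=(t_1,\dots,t_k)$. The $t_j$ are i.i.d., converge in law to $g$, and have bounded moments of every order. By (8), there is a sequence $\delta_n\to0$ such that, with probability tending to one,

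$$\max_jt_j\le n^{1/10}/4,\qquad|\nu_2(t)-\tau^2|\le\delta_n. \tag{11}$$

Condition on $(x,\tilde\theta)=(x,\theta)$, for an arbitrary sequence of regular pairs satisfying (11). For large $n$ we have $\max_j\theta_j\le n^{1/10}$, and $\max_j|t_j-\theta_j|\to0$. The Lipschitz property gives $\nu_2(\theta)\to\tau^2$, and hence $R\to\tau^2$.

The rule does not see the labels. So, conditionally, the $\sigma_j$ are independent Bernoulli($w_n(t_j)$) variables. The observed $d_\sigma$ is then a sum of independent, centered, uniformly small terms, with variance

$$\sum_jv_n(t_j)(t_j-\theta_j)^2=R(1+o(1))\to\tau^2.$$

Therefore $d_\sigma(x,\theta)\Rightarrow\tau Z$.

Next, $\nu_1(t)$ has conditional mean $\nu_2(t)$ and conditional variance at most $kn^{1/5}/n^2\to0$. Since $\nu_1(\theta)-\nu_1(t)\to0$, we get $\nu_1(\theta)\to\tau^2$ in probability. For the replicate, (9), (10) and the mean value theorem give

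$$d_\sigma(X,\theta)=A(X,\theta)-\beta_nR(X,\theta)(1+o_P(1)).$$

Its law given $\sigma$ therefore converges in probability to $N(-\beta\tau^2,\tau^2)$. It follows that

$$p=1-\Phi\left(d_\sigma(x,\theta)/\tau+\mu\right)+o_P(1),$$

and the conditional rejection probability tends to $G_\mu(s)$.

The sequence of pairs was arbitrary, so this convergence is uniform over regular pairs satisfying (11). Irregular pairs lead to rejection. Hence $\liminf\max_\sigma W_{n,\sigma}(s)\ge G_\mu(s)$.

*Step 3: the upper bound.* Fix any sequence of label vectors, and draw $\tilde\theta$ from the posterior under $g$. Given the data, $\tilde\theta_j$ follows a mixture of the gamma laws with shape $a+T_j$ and rates $n+b_0$ and $n+b_1$. So the $\tilde\theta_j$ are independent and have bounded moments of every order, and in a column with label $i$ the law of $\tilde\theta_j$ tends to $g_i$.

Because $J_0=J_1$, we obtain $\nu_1(\tilde\theta)\to\tau^2$ in probability, whatever the labels. Also $\max_j\tilde\theta_j\le n^{1/10}$ with probability tending to one. It therefore suffices to condition on $\tilde\theta=\theta$ along an arbitrary sequence to which (10) applies.

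Put $\ell_1=\log w_n$ and $\ell_0=\log(1-w_n)$. By Bayes' formula, the law of $x$ given $\tilde\theta=\theta$ has density $e^S/E_\theta e^S$ with respect to $P_\theta$, where

$$S=\sum_j\left[\ell_{\sigma_j}(t_j)-\ell_{\sigma_j}(\theta_j)\right]+\tfrac12\beta_n^2\nu_2(\theta).$$

We have $\ell_i'=\beta_n(i-w_n)$ and $\ell_i''=-\beta_n^2v_n$. Taylor's formula and (10) give $S=\beta_nA+o_P(1)\Rightarrow\mu Z$ under $P_\theta$.

Concavity gives $S\le\beta_nA+C$, and the Poisson moment generating function gives $E_\theta e^{2\beta_nA}\le e^{C\nu_1(\theta)}$. So $e^S$ is uniformly integrable, and the density converges in law to $\Lambda_\mu(Z)$. Since $P_\theta(p\le s)=s$ for every $d$, Lemma 1(b) gives the upper bound.

*Step 4: the endpoints.* If $c=\infty$, apply Step 2 to the first $\lfloor c'n\rfloor$ columns and let $c'\to\infty$. The other columns, with their labels fixed, act as independent randomization for the rule.

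If $c=0$, note that adding columns cannot decrease the worst-case level of $p_{sp}$. Apply Step 3 with $\lfloor c'n\rfloor$ columns and let $c'\to0$. ∎

## Discussion

### Synthesis of results

Table 1 collects the conditions for asymptotic uniformity. For $k=1$, Theorem 2 supplies the result on $p_{hs}$ that was missing in [1], for the Poisson model under (A). It includes the sample maximum used there.

**Table 1. Conditions for asymptotic uniformity in the Poisson model.**

| p-value | Probabilistic prior | Discrepancy functions | Condition |
|---|---|---|---|
| $p_{hs}$ | (A) | all | $k=o(\sqrt n)$ is necessary and sufficient |
| $p_{hs}$ | (A) | test statistics | $k=o(n)$ is necessary and sufficient |
| $p_{th}$, or $p_{sp}$ with a fixed gamma prior | (A) | all | $k=o(n)$ is sufficient |
| best plug-in rule | two candidates per column | all | $k=o(n)$ is necessary and sufficient |

### The relative merits of the plug-in p-values

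The advantage that Gosselin attributed to $p_{sp}$ is real once the dimension grows. At nominal level 5%, the limiting worst-case level of $p_{hs}$ is about 17%, 41% and 68% for $k/\sqrt n\to1$, 2 and 3. In all three regimes, that of $p_{sp}$ tends to 5%. By Theorem 3, test statistics alone would not reveal this difference.

Averaging over parameter values does not escape the limit in Theorem 4. When $k/n\to\infty$, that theorem gives, for any rule, labels and discrepancy functions with $Ep\to0$. The average of $p$ over $\tilde\theta$ given $x$ has the same expectation. Posterior predictive and prior predictive p-values can therefore also tend to zero, although the likelihood is correct.

### Notes on how to use the half-sample method

For Poisson tables, one can thin the column totals instead of selecting half of the rows. This needs no statistical prior and leaves the law of $(T,\tilde\theta)$ unchanged. Under (A), it extends validity for all discrepancy functions from $k=o(\sqrt n)$ to $k=o(n)$.

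The positive part of Theorem 2 does not transfer to continuous data. In the normal model with known variance and $k=1$, let $d(x,\theta)$ be minus the distance from $\theta$ to the nearest half-sample mean of $x$. The observed discrepancy is zero, and the replicated one is negative almost surely. Thus $p_{hs}=0$ for every even $n$, even though $d$ is continuous.

### Final remarks

Our positive results average over the probabilistic prior, and we do not claim them at a fixed parameter value. The exact limits are proved for Poisson–gamma models, and they concern level rather than power. Theorem 4 concerns rules chosen before the discrepancy function, with replicates drawn from $P_{\tilde\theta}$. It does not restrict methods that simulate conditionally on sufficient or approximately sufficient statistics [11,12]. In the Poisson model, conditioning on the column totals is exact for every $k$, so the limit $k=o(n)$ is a cost of simulating from a single parameter value.
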